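# How far Isolation Kernel breaks the curse of dimensionality: near-optimal distribution-free bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ting, Washio, Zhu and Xu state that Isolation Kernel, built from $t$ Voronoi diagrams of $\psi$ random sites, gives two random points the same feature vector with probability at most $\psi^{-t}$, in every dimension and for every distribution. We show that this is false and find the bounds that replace it. Over continuous distributions on $\mathbb R^d$, the worst-case probability is
$$\min\{1,\ (d^2/t)^{\min(1/2,\,2/\psi)}\}$$
up to logarithmic factors, whenever $\psi t\le e^{d/800}$. In each fixed dimension it has exact order $1/(\psi\sqrt t)$. Consequently, a feature map of size polynomial in $d$ distinguishes points under all these distributions if and only if $\psi=O(\log d)$. We also prove a dimension-free bound for the hypersphere implementation, which answers a question of the same authors.

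## 1 Introduction

Distances between random points often concentrate in high dimensions, and nearest neighbor queries then become unstable [4]. Ting et al. [1] proposed Isolation Kernel (IK) as a remedy. Their criterion is **distinguishability**: two random points should rarely receive the same feature vector. We call the event that they do a *collision*.

Their main result [1, Theorem 2] bounds the collision probability by $\psi^{-t}$. That inequality is false, and its reverse always holds. This reopens the question: *how many partitionings does IK need to distinguish points in $d$ dimensions when the distribution is unknown?*

The classical tool for arbitrary distributions, Stone's cone argument [6], loses a factor exponential in $d$. We show that about $d^2$ partitionings are necessary and sufficient for fixed $\psi$, and that a large $\psi$ brings the curse back.

The contributions of this paper are:

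I. Disproving the bound $\psi^{-t}$. For fixed $\psi$ and $t$, the worst-case collision probability does not even stay small as $d$ grows.

II. Proving distribution-free upper bounds with polynomial dependence on $d$, both for a random pair and for an arbitrary query. The key geometric fact is that only $O(d)$ points of $\mathbb R^d$ can all rank one another in the same order of distance.

III. Matching these bounds up to logarithmic factors, and identifying $\psi=O(\log d)$ as the exact condition for a feature map of polynomial size.

IV. Establishing a bound independent of the dimension, the distribution and the metric for the hypersphere implementation. Whether any non-Voronoi implementation has provable distinguishability was left open in [1, Section 5].

## 2 Related work

### 2.1 The curse of dimensionality and random Voronoi cells

Beyer et al. [4] studied unstable nearest neighbor queries. Radovanović et al. [5] studied hubs, which are central points that are the nearest neighbor of many others. Our lower bounds exploit hubs.

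The closest work is [1]. A journal version appeared as [2]. We did not have access to its text, so our comments on the theorem and its proof refer to [1]. The distinguishability claim is still invoked in 2026 [3]. We know of no earlier correction, and of no valid distribution-free collision bound that is polynomial in $d$.

Devroye et al. [7] and Gibbs and Chen [8] found limit laws for the mass of one Voronoi cell, with the density and dimension fixed and the number of sites tending to infinity. Bettinger et al. [9] analyze Voronoi prototype rules under assumptions on the distribution. Our bounds concern intersections of cells from many diagrams, and they are uniform over distributions.

Bilu and Linial [10] showed that almost all orders of the distances among $n$ points need dimension $\Omega(n)$. Chatziafratis and Indyk [11] give worst-case dimension bounds for triplet comparisons. We need such a bound for one particular order (Lemma 2).

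We borrow the trace–rank inequality as used by Alon [12], the deletion method [13], and Stone's cones [6]. The claim inside the proof of Lemma 5 is a variant, with point-dependent thresholds, of the known fact that complete bipartite graphs have linear sphericity (see [10]).

### 2.2 Isolation Kernel

IK was introduced in [14], and its Voronoi implementation in [15]. We use the sampling model of [1]. Fix integers $\psi\ge2$ and $t\ge1$. Each of $t$ independent *partitionings* is generated by $\psi$ *sites* $z_1,\dots,z_\psi$ drawn i.i.d. from a distribution $G$.

**Definition 1.** In each partitioning, a point $x$ is assigned to its nearest site in the Euclidean norm, with ties broken by index. The feature vector $\Phi(x)\in\{0,1\}^{t\psi}$ records the $t$ assignments. The kernel $K_\psi(x,y)$ is the probability that one partitioning assigns $x$ and $y$ to the same site.

The hypersphere implementation [16] surrounds each site with the ball whose radius is the distance to the nearest other site. A point is assigned to the nearest center among the balls that contain it, or to an extra cell if no ball contains it. We use Voronoi diagrams except in Section 3.3.

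## 3 Analyzing distinguishability in the worst case

Let $\mathcal G_d$ be the set of distributions on $\mathbb R^d$ that give mass zero to every sphere. We call them *continuous*. They have no atoms, and every distribution with a density is among them.

In [1], the two test points come from a distribution $F$ that may differ from $G$. No bound below 1 holds in that generality (Section 4). We therefore take $F=G$, which is the case of a kernel built from the data it is applied to.

**Definition 2.** Let $x_a,x_b\sim G$ be independent of each other and of the sites, and let $q\in\mathbb R^d$. Put
$$\mathrm{col}(G)=P(\Phi(x_a)=\Phi(x_b)),\qquad \mathrm{col}(G,q)=P(\Phi(x_a)=\Phi(q)).$$
The **worst-case collision probabilities**, which depend on $(d,\psi,t)$, are
$$\Delta_{\rm pair}=\sup_{G\in\mathcal G_d}\mathrm{col}(G),\qquad \Delta_{\rm query}=\sup_{G\in\mathcal G_d,\ q\in\mathbb R^d}\mathrm{col}(G,q).$$

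Conditioning on $x_b$ gives $\Delta_{\rm pair}\le\Delta_{\rm query}$. The two points collide if both collide with $q$, so Jensen's inequality gives $\mathrm{col}(G)\ge\mathrm{col}(G,q)^2$. Hence
$$\Delta_{\rm query}^2\le\Delta_{\rm pair}\le\Delta_{\rm query}.\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and
$$\sigma(x,y)=1-K_\psi(x,y),\qquad B_\epsilon(y)=\{x:\sigma(x,y)\le\epsilon\},\qquad L=450d.$$

Section 3.1 gives the lower bounds and Section 3.2 the upper bounds. Proofs not given in this section are in Appendix A.

### 3.1 The Voronoi feature map has no dimension-free guarantee

**Proposition 1.** *For all $F$ and $G$, two i.i.d. points from $F$ collide with probability at least $\psi^{-t}$.*

Indeed, once the sites are fixed, $\Phi$ takes at most $\psi^t$ values. The squares of their probabilities sum to at least $\psi^{-t}$ by Cauchy–Schwarz.

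The argument in [1] has two gaps. It bounds the probability that both points lie in the $j$-th cell, but omits the sum over $j$. It also multiplies probabilities over the partitionings, although all of them are tested on the same random pair.

The true probability can be far larger than $\psi^{-t}$. The next lemma places data on mutually orthogonal shells of growing radii, so that sites in inner shells act as hubs. It is a many-scale relative of the unequal-variance $w$-Gaussians dataset of [1].

**Lemma 1.** *Let $k,m\ge1$ be integers with $(m+1)k\le d$, and let $0<p\le1$. There are $G\in\mathcal G_d$ and a set $S$ with $G(S)=p$ such that*
$$\sigma(x,0)\le\frac{\psi^2p^\psi}{2m^2}+\psi e^{-k/128}\qquad\text{for all }x\in S.$$

**Theorem 1.**

*(a) Let $k=\lceil128\log(2\psi^2t)\rceil$ and suppose $d\ge2k$. Put $m=\lfloor d/k\rfloor-1$ and $p=\min\{1,(m^2/(\psi^3t))^{1/\psi}\}$. Then*
$$\Delta_{\rm query}\ge(1-1/\psi)\,p,\qquad \Delta_{\rm pair}\ge(1-1/\psi)^2p^2.$$

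*(b) For all $d,\psi,t$,*
$$\Delta_{\rm pair}\ge c\min\Big\{1,\ \frac{d}{\psi\sqrt t\,\log(2d)}\Big\}.$$

In particular, $\Delta_{\rm pair}\ge1/4$ for any fixed $\psi$ and $t$ once $d$ is large.

### 3.2 The Voronoi feature map has distinguishability once $t\gg d^2$

Points that are hard to separate must rank the possible sites in nearly the same order. We first bound how many points can agree exactly.

Call a sequence of distinct points $p_0,\dots,p_N$ *unanimous* if $\|p_i-p_j\|\le\|p_i-p_k\|$ whenever $j<k$ and $i\notin\{j,k\}$.

**Lemma 2.** *A unanimous sequence in $\mathbb R^d$ has at most $172d$ points.*

It follows that a random point disagrees with any fixed point with probability $\Omega(d^{-2})$.

**Lemma 3.** *Let $x,z,z'$ be i.i.d. from $\nu\in\mathcal G_d$. For every $y\in\mathbb R^d$,*
$$P\big(\|y-z\|<\|y-z'\|\ \text{ and }\ \|x-z'\|<\|x-z\|\big)\ge L^{-2}.$$

A disagreement over two sites matters only if the other sites are farther away. To account for this, let
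$$w_y(z)=G\{z':\|y-z'\|>\|y-z\|\}.$$
For $G\in\mathcal G_d$ and $z\sim G$, the variable $w_y(z)$ is uniform on $[0,1]$.

**Lemma 4.** *Let $G\in\mathcal G_d$, $y\in\mathbb R^d$, $\epsilon>0$ and $0<s<1$.*

*(a) We have*
$$G\big(B_\epsilon(y)\cap\{w_y\ge s\}\big)^2\le\frac{L^2\epsilon}{\psi(\psi-1)s^{\psi-2}}.$$

*(b) If $x\in B_\epsilon(y)$, then $G\{|w_x-w_y|\ge s\}\le\epsilon/s^{\psi-1}$.*

For a random pair, we also need to know that few of the sets $B_\epsilon(y)$ can be large at once.

**Lemma 5.** *Let $G\in\mathcal G_d$. If $A_1,\dots,A_n$ are disjoint Borel sets with $A_i\subseteq B_\epsilon(y_i)$ and $G(A_i)\ge p$, then*
$$p\le48\,(L^2\epsilon)^{1/\psi}\,n^{2/\psi-1}.$$

Our main result follows.

**Theorem 2.** *For all $d\ge1$, $\psi\ge2$ and $t\ge1$:*

*(a)*
$$\Delta_{\rm query}\le\frac{\psi}{\psi-1}\Big(\frac{L^2}{t}\Big)^{1/\psi}.$$

*(b) $\Delta_{\rm pair}\le C\,R_\psi(d^2/t)$, where*
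$$R_\psi(u)=\begin{cases}\sqrt u,&\psi=2,3,\\ \sqrt u\,\log(e+u^{-1/2}),&\psi=4,\\ u^{2/\psi},&\psi\ge5.\end{cases}$$

*(c)*
$$\Delta_{\rm query}\le\frac{3L}{\psi\sqrt t}+\frac{6\cdot5^d}{\psi t}.$$

### 3.3 The hypersphere feature map has dimension-free distinguishability

**Theorem 3.** *Let $G$ be a Borel distribution on a separable metric space that gives mass zero to every sphere of radius $r\ge0$. The hypersphere implementation satisfies*
$$\mathrm{col}(G)\le(1+2t/3)^{-1/\psi}.$$
*For all $\psi$ and $t$, there are $d$ and $G\in\mathcal G_d$ for which it satisfies $\mathrm{col}(G)\ge\frac12(4\psi t)^{-2/(\psi-1)}$.*

Thus **a guarantee independent of dimension and distribution holds for hyperspheres and fails for Voronoi diagrams**. Its exponent must be of order $1/\psi$.

### 3.4 The effects of $\psi$ and $t$, and the cost of distinguishability

Table 1 compares Theorems 1 and 2, with $u=d^2/t$ and $\ell=\log(\psi t)$. For its first two rows, note that $d\ge800\ell$ implies $k\le400\ell\le d/2$ and $m\ge d/(3k)$ in Theorem 1(a), and that $\psi^{-3/\psi}\ge1/4$.

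*Table 1. Worst-case collision probabilities. Entries are truncated at 1 and hold up to absolute constant factors.*

| Quantity | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\Delta_{\rm query}$ | $d\ge800\ell$ | $(u/\ell^2)^{1/\psi}$ | $u^{1/\psi}$ |
| $\Delta_{\rm pair}$ | $\psi\ge5$, $d\ge800\ell$ | $(u/\ell^2)^{2/\psi}$ | $u^{2/\psi}$ |
| $\Delta_{\rm pair}$ | $\psi=4$ | $\sqrt u/\log(2d)$ | $\sqrt u\log(e+u^{-1/2})$ |
| $\Delta_{\rm pair}$ | $\psi=2,3$ | $\sqrt u/\log(2d)$ | $\sqrt u$ |
| both | $t\ge25^d$ | $\sqrt u/(\psi\log(2d))$ | $\sqrt u/\psi$ |

By Theorems 1(b) and 2(c), both quantities have order $1/(\psi\sqrt t)$ for all $\psi$ and $t$ if the constants may depend on $d$.

The feature map has size $\psi t$, and mapping one point takes $O(d\psi t)$ operations. The following corollary determines when this cost can be polynomial.

**Corollary 1.** *Fix $0<\delta<1/4$. Let $t_\delta$ be the least $t$ with $\Delta_{\rm pair}\le\delta$, and let $d\to\infty$.*

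*(a) For fixed $\psi$, $t_\delta=O(d^2)$ and $t_\delta=\Omega(d^2/\log^2d)$.*

*(b) For $\psi=\psi(d)$, the size $\psi t_\delta$ is bounded by a polynomial in $d$ if and only if $\psi=O(\log d)$.*

In this sense, **the Voronoi implementation breaks the curse for all continuous distributions exactly when $\psi=O(\log d)$**.

## 4 Verification on explicit distributions

The following examples are calculations. We report no experiments.

**Uniform data.** Let $F=G$ be uniform on $[0,1]$, with $\psi=2$ and $t=1$. The two cells meet at $M=(z_1+z_2)/2$, which has mean $1/2$ and variance $1/24$. The collision probability is $\mathbb E[M^2+(1-M)^2]=7/12$, which exceeds $\psi^{-t}=1/2$.

**Sites from a different distribution.** Let $F$ be uniform on $[0,1]$ and $G$ uniform on $[0,\alpha]$. Every point of $(\alpha,1]$ is always assigned to the rightmost site. The collision probability is therefore at least $(1-\alpha)^2$ for all $\psi$ and $t$.

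**Parameters used in practice.** The values $d=10{,}000$, $t=200$ and $\psi=256$ lie within the experimental settings of [1]. Theorem 1(a) applies with $k=2187$ and $m=3$, and gives $\Delta_{\rm pair}>0.85$. The bound stated in [1] is $2^{-1600}$.

## 5 Discussion

Our results describe the worst case, and they do not contradict the good performance that [1] reports on particular datasets. They do show that, at those parameter values, an explanation of that performance must use properties of the data.

Several gaps remain. We have not removed the logarithmic factors in Table 1, and the constant 450 is not optimized. For general $\psi$, the bounds need not match when $\psi t>e^{d/800}$ but $t<25^d$. Theorem 2 uses the Euclidean norm. Like the theorem of [1], our results treat the sites as independent draws from a distribution, rather than as subsamples of one finite dataset.

## 6 Conclusions

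The worst-case collision probability of Voronoi IK decays polynomially in $t$ and depends on the dimension. For fixed $\psi$, about $d^2$ partitionings are necessary and sufficient for distinguishability under every continuous distribution. A feature map of polynomial size exists exactly when $\psi=O(\log d)$. With hyperspheres, the number of partitionings needed is independent of the dimension.

## Appendix A: Proofs of the lemmas and theorems

### Proof of Lemma 1

Choose $m+1$ disjoint blocks of $k$ coordinates, numbered $0,\dots,m$. A random point of *shell* $j$ is $8^j\rho v$. Here $\rho$ is uniform on $[1,2]$, and independently $v$ has i.i.d. uniform entries $\pm k^{-1/2}$ in block $j$ and zeros elsewhere.

Give shell 0 mass $1-p$ and each other shell mass $p/m$. Let $S$ be the union of shells $1,\dots,m$. This $G$ is a finite mixture of uniform distributions on segments, so $G\in\mathcal G_d$.

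Fix $x$ in shell $j\ge1$, and consider two events.

- $E_1$: no site is in shell 0, and at least two are in shell $j$. Its probability is at most $\binom\psi2(p/m)^2p^{\psi-2}$.
- $E_2$: some site $z$ in shell $j$ has $\langle x,z\rangle>\|x\|\|z\|/8$. By Hoeffding's inequality for a sum of $k$ random signs, its probability is at most $\psi e^{-k/128}$.

Suppose $E_2$ fails, and put $g(z)=\|x-z\|^2-\|x\|^2$. A site outside shell $j$ is orthogonal to $x$, so $g(z)=\|z\|^2$. This is at most $64^j/16$ in lower shells and at least $64^{j+1}$ in higher shells. For a site in shell $j$ we have $\|x\|\le2\|z\|$, so
$$64^j/2\le\|z\|^2/2\le g(z)\le12\cdot64^j.$$

Hence $x$ and $0$ compare two sites in the same way unless both sites are in shell $j$. If $x$ and $0$ have different nearest sites, both of these are therefore in shell $j$. Then shell 0 contains no site, and $E_1$ occurs. So $\sigma(x,0)\le P(E_1)+P(E_2)$. ∎

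### Proof of Theorem 1

**(a)** With the stated $k,m,p$, Lemma 1 gives $t\sigma(x,0)\le1/(2\psi)+1/(2\psi)$ on $S$. Therefore
$$\mathrm{col}(G,0)\ge\int_S(1-\sigma(x,0))^t\,dG(x)\ge(1-1/\psi)p.$$
The bound for pairs follows from (1).

**(b)** For $\nu\in\mathcal G_d$, draw four i.i.d. points. Let $\beta(\nu)$ be the probability that the first two disagree on which of the last two is nearer. We claim that some $\nu$ with a density satisfies
$$\beta(\nu)\le\beta_0:=C\log^2(2d)/d^2.$$

This is trivial for bounded $d$. For large $d$, apply Lemma 1 with two sites, $p=1$, $k=\lceil256\log d\rceil$ and $m=\lfloor d/k\rfloor-1$. Since $\sigma(x,y)\le\sigma(x,0)+\sigma(y,0)$, we get $\beta\le4/m^2+4/d^2$. Now add independent Gaussian noise to the four points. Almost surely there are no ties, so the change in $\beta$ tends to zero with the noise variance. This proves the claim.

Let $M=\lceil\psi\sqrt{t\beta_0}\rceil$. Let $G_T$ be the law of $2^JTe_1+\xi$, where the label $J$ is uniform on $\{1,\dots,M\}$ and the offset $\xi\sim\nu$ is independent of it. Use the same labels and offsets for every $T$.

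Condition on $x_a$ and $x_b$ having a common label $j$. As $T\to\infty$, the distance from a point with label $j$ and offset $\xi$ to a site with label $l\ne j$ and offset $\zeta$ is
$$|2^l-2^j|\,T+\operatorname{sign}(l-j)(\zeta_1-\xi_1)+o(1).$$
The numbers $|2^l-2^j|$ for $l\ne j$ are positive and distinct. The first coordinates of the offsets are almost surely distinct. So, almost surely for all large $T$, the points $x_a$ and $x_b$ compare two sites in the same way unless both sites have label $j$.

The probability that some partitioning contains two sites of label $j$ on which $x_a$ and $x_b$ disagree is at most $t\binom\psi2\beta_0/M^2\le1/2$. The labels of $x_a$ and $x_b$ coincide with probability $1/M$. By Fatou's lemma,
$$\Delta_{\rm pair}\ge\liminf_{T\to\infty}\mathrm{col}(G_T)\ge\frac1{2M}\ge\frac14\min\Big\{1,\frac1{\psi\sqrt{t\beta_0}}\Big\}.\qquad∎$$

### Proof of Lemma 2

Assume $N\ge1$ and translate so that $p_0=0$. Put $r_j=\|p_j\|$, and $u_j=p_j/r_j$ for $j\ge1$. Unanimity at $p_0$ gives $0<r_1\le\dots\le r_N$. For $0\le j<i$, let
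$$g_i(j)=\|p_i-p_j\|^2-r_i^2=r_j^2-2\langle p_i,p_j\rangle.$$
Then $g_i(0)=0$, and the increments $h_i(j)=g_i(j)-g_i(j-1)$ are nonnegative for $1\le j<i$. In particular $g_i(j)\ge0$, which means that
$$\langle u_i,u_j\rangle\le\frac{r_j}{2r_i}\qquad(1\le j<i).\tag{2}$$

*Step 1.* We show that for each $i\ge1$,
$$\sum_{j=1}^{i-1}\Big(\frac{h_i(j)}{2r_ir_j}\Big)^2\le42.\tag{3}$$

Group the indices $1\le j<i$ by the integer $s$ with $2^s\le r_j<2^{s+1}$. Let $j_s$ be the largest index in a nonempty group $s$. Within that group $2r_j\ge r_{j_s}$, and the increments sum to at most $g_i(j_s)$. The contribution of the group to (3) is thus at most
$$\Big(\frac{g_i(j_s)}{r_ir_{j_s}}\Big)^2=\Big(\frac{r_{j_s}}{r_i}-2\langle u_i,u_{j_s}\rangle\Big)^2.$$
The radii $r_{j_s}$ are at most $r_i$ and lie in different dyadic intervals, so
$$\sum_s(r_{j_s}/r_i)^2\le1+1+\tfrac14+\tfrac1{16}+\dots=\tfrac73.$$

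Let $\Gamma$ be the Gram matrix of the vectors $u_{j_s}$. By (2), $\Gamma_{ss'}\le2^{-|s-s'|}$. Hence $a^\top\Gamma a\le3\|a\|^2$ for every nonnegative vector $a$. Split an arbitrary vector into its positive and negative parts, $a=a_+-a_-$. Since $\Gamma$ is positive semidefinite,
$$a^\top\Gamma a\le2a_+^\top\Gamma a_++2a_-^\top\Gamma a_-\le6\|a\|^2.$$
So $\Gamma$ has operator norm at most 6, and $\sum_s\langle u_i,u_{j_s}\rangle^2\le6$. By Minkowski's inequality, the sum in (3) is at most $(\sqrt{7/3}+2\sqrt6)^2<42$.

*Step 2.* Put $v_j=p_j-p_{j-1}$ for $1\le j\le N$. Since $g_j(j-1)\ge0$, we have $\|v_j\|\ge r_j$. For $j\le k-2$,
$$2\langle v_k,v_j\rangle=h_{k-1}(j)-h_k(j).$$
Let $W$ be the Gram matrix of the unit vectors $v_j/\|v_j\|$. Both increments above are nonnegative and $r_k\ge r_{k-1}$, so
$$W_{kj}^2\le\Big(\frac{h_{k-1}(j)}{2r_{k-1}r_j}\Big)^2+\Big(\frac{h_k(j)}{2r_kr_j}\Big)^2.$$
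By (3), $\sum_{j\le k-2}W_{kj}^2\le84$. The entries with $|j-k|\le1$ contribute at most $3N$ to $\|W\|_F^2$. Hence $\|W\|_F^2\le3N+2\cdot84N=171N$.

Since $W$ has rank at most $d$, Cauchy–Schwarz on its eigenvalues gives
$$N^2=(\operatorname{tr}W)^2\le d\,\|W\|_F^2\le171dN.$$
Thus $N+1\le172d$. ∎

### Proof of Lemma 3

Let $\eta$ be the probability in the statement. Draw $n=258d$ i.i.d. points from $\nu$. Almost surely their distances from $y$ are distinct.

Call an ordered triple $(x,z,z')$ of distinct sample points *bad* if it satisfies the two inequalities. Delete one point from each bad triple. The remaining points, ordered by distance from $y$, are unanimous. Taking expectations and using Lemma 2 gives $n-n^3\eta\le172d$. Therefore
$$\eta\ge\frac{86d}{(258d)^3}=\frac1{199692\,d^2}\ge L^{-2}.\qquad∎$$

### Proof of Lemma 4

**(a)** Let $A=B_\epsilon(y)\cap\{w_y\ge s\}$, and assume $G(A)>0$. For $x\in A$ and $j\ne k$, let $E_{jk}$ be the event that:

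- $z_j,z_k\in A$;
- $\|y-z_j\|<\|y-z_k\|$ and $\|x-z_k\|<\|x-z_j\|$;
- every other site lies in $\{w_y<s\}$, a set of mass $s$.

On $E_{jk}$, the sites $z_j$ and $z_k$ are the nearest and second nearest to $y$, and $z_j$ is not nearest to $x$. So these $\psi(\psi-1)$ events are disjoint, and each of them separates $x$ from $y$.

Average over $x\sim G(\cdot\mid A)$, and apply Lemma 3 to $G(\cdot\mid A)\in\mathcal G_d$. This gives
$$\epsilon\ge\psi(\psi-1)\,s^{\psi-2}\,G(A)^2L^{-2}.$$

**(b)** Given $z_j=z$, this site is nearest to $y$ with probability $w_y(z)^{\psi-1}$, and nearest to $x$ with probability $w_x(z)^{\psi-1}$. Hence
$$\sigma(x,y)\ge\psi\int\big(w_y^{\psi-1}-w_x^{\psi-1}\big)_+\,dG.$$
Adding the same inequality with $x$ and $y$ exchanged gives
$$\int|w_x^{\psi-1}-w_y^{\psi-1}|\,dG\le2\epsilon/\psi\le\epsilon.$$
Now use $|a^{\psi-1}-b^{\psi-1}|\ge|a-b|^{\psi-1}$ for $a,b\ge0$, and Markov's inequality. ∎

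### Proof of Lemma 5

*Claim. There are no disjoint sets $U,U'\subset\mathbb R^d$, of $d+2$ points each, such that every point is strictly closer to all points of the other set than to any other point of its own set.*

Suppose there are. For each point $x$, choose $\rho_x$ strictly between its squared distances to the other set and its squared distances to the rest of its own set. Define
$$M_{xz}=\tfrac12(\rho_x+\rho_z)-\|x-z\|^2\qquad(x,z\in U\cup U').$$
Then $M_{xz}<0$ for distinct points of the same set, and $M_{xz}>0$ for points of different sets. Whenever $\sum_x\xi_x=0$,
$$\xi^\top M\xi=2\Big\|\sum_x\xi_xx\Big\|^2\ge0.\tag{4}$$

Since $|U|=d+2$, there is a vector $\lambda$ supported on $U$ with $\sum\lambda_x=0$, $\sum\lambda_xx=0$ and $\sum|\lambda_x|=1$. By (4), $\lambda^\top M\lambda=0$. As $\lambda$ has entries of both signs, its entrywise absolute value satisfies $|\lambda|^\top M|\lambda|<0$.

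Choose $\lambda'$ on $U'$ in the same way. Then $\xi=|\lambda|-|\lambda'|$ has sum zero and $\xi^\top M\xi<0$. This contradicts (4) and proves the claim.

Now turn to the lemma. Since $G$ has no atoms, we may assume $G(A_i)=p>0$ for every $i$. Put $s=np/48\le1/48$. It suffices to prove
$$p^2s^{\psi-2}\le2L^2\epsilon,\tag{5}$$
because (5) implies $p^\psi n^{\psi-2}\le48^\psi L^2\epsilon$.

If $G(A_i\cap\{w_{y_i}\ge s\})\ge p/2$ for some $i$, then (5) follows from Lemma 4(a).

Otherwise, $G(A_i\cap\{w_{y_i}<s\})>p/2$ for every $i$. In particular $p<2s$, so $n>24$. For each $i$, disjointness gives $\sum_jG(A_j\cap\{w_{y_i}<3s\})\le3s$. Averaging over pairs, we find $i\ne j$ with
$$G(A_j\cap\{w_{y_i}<3s\})+G(A_i\cap\{w_{y_j}<3s\})\le\frac{6s}{n-1}\le\frac p4.$$
Both of the following sets therefore have mass at least $p/4$:
$$A=A_i\cap\{w_{y_i}<s,\ w_{y_j}\ge3s\},\qquad A'=A_j\cap\{w_{y_j}<s,\ w_{y_i}\ge3s\}.$$

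Independently draw $d+2$ points from each of $G(\cdot\mid A)$ and $G(\cdot\mid A')$. Write $y(x)=y_i$ for $x\in A$, and $y(x)=y_j$ for $x\in A'$. Call an ordered pair $(x,z)$ of distinct drawn points *bad* if $|w_x(z)-w_{y(x)}(z)|\ge s$. By Lemma 4(b), each pair is bad with probability at most $4\epsilon/(ps^{\psi-1})$.

If no pair were bad, we would have $w_x(z)<2s$ within each group and $w_x(z)>2s$ across the groups. The claim excludes this. By the union bound,
$$ps^{\psi-1}\le4(2d+4)^2\epsilon\le144d^2\epsilon.$$
Since $p<2s$, this implies (5). ∎

### Proof of Theorem 2

Let $\varepsilon_t$ be the minimum of $t$ independent uniform variables on $[0,1]$. Then $\mathbb E\varepsilon_t=1/(t+1)$, and for fixed $x$ and $y$,
$$P(\Phi(x)=\Phi(y))=(1-\sigma(x,y))^t=P(\sigma(x,y)\le\varepsilon_t).\tag{6}$$

**(a)** Put $s=(L^2\epsilon)^{1/\psi}$. If $s<1$, Lemma 4(a) gives
$$G(B_\epsilon(q))\le s+\frac{s}{\sqrt{\psi(\psi-1)}}\le\frac\psi{\psi-1}(L^2\epsilon)^{1/\psi}.$$
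The final bound is trivial if $s\ge1$. By (6), $\mathrm{col}(G,q)=\mathbb E\,G(B_{\varepsilon_t}(q))$. Jensen's inequality completes the proof.

**(b)** Fix $\epsilon>0$ and let $S_1=\mathbb R^d$. Given $S_i$, choose $y_i$ so that $A_i=B_\epsilon(y_i)\cap S_i$ has mass
$$p_i\ge\tfrac12\sup_yG(B_\epsilon(y)\cap S_i),$$
and put $S_{i+1}=S_i\setminus A_i$. The sets $A_i$ are disjoint, so $p_i\to0$. Hence $G(B_\epsilon(y)\cap\bigcap_iS_i)=0$ for every $y$.

Thus, apart from a null event, $\sigma(x_a,x_b)\le\epsilon$ implies that some $A_i$ contains one of the two points. For the first such $i$, the other point lies in $S_i$. It follows that
$$P(\sigma(x_a,x_b)\le\epsilon)\le\sum_i2\,p_i\cdot2p_i=4\sum_ip_i^2.$$

Arrange the positive $p_i$ in nonincreasing order, and put $u=L^2\epsilon$. By disjointness and Lemma 5,
$$p_n\le\min\{1/n,\ 48u^{1/\psi}n^{2/\psi-1}\}.$$

Suppose $u<1$. If $\psi\ge5$, then
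$$\sum_np_n^2\le48^2u^{2/\psi}\sum_nn^{-6/5}\le Cu^{2/\psi}.$$
If $\psi\le4$, split the sum at $u^{-1/2}$:
$$\sum_np_n^2\le48^2u^{2/\psi}\sum_{n\le u^{-1/2}}n^{4/\psi-2}+2\sqrt u\le CR_\psi(u).$$
So $P(\sigma(x_a,x_b)\le\epsilon)\le CR_\psi(L^2\epsilon)$, and this is trivial when $u\ge1$.

Each $R_\psi$ is increasing and concave. For $\psi=4$, this holds because $v\mapsto v\log(e+1/v)$ is increasing and concave. By (6) and Jensen's inequality,
$$\mathrm{col}(G)\le CR_\psi(L^2/t)\le450\,C\,R_\psi(d^2/t).$$

**(c)** We begin with a form of Stone's lemma. For a Borel set $S$ and a point $z$, put
$$a_{S,z}(x)=G\big(S\cap\{z':\|x-z'\|\le\|x-z\|\}\big).$$
We claim that for every integer $n\ge1$,
$$\int_S(1-a_{S,z})^n\,dG\le\frac{5^d}{n+1}.\tag{7}$$

A $\frac12$-net of the unit sphere yields at most $5^d$ cones with apex $z$ that cover $\mathbb R^d$, each of angular diameter at most $60^\circ$. If $x$ and $z'$ lie in one cone and $\|z'-z\|\le\|x-z\|$, then $\|x-z'\|\le\|x-z\|$.

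Let $T$ be the set of points of $S$ in one cone with $a_{S,z}\le\alpha$. For each $x\in T$, the points of $T$ that are no farther from $z$ than $x$ have mass at most $\alpha$. Letting $\|x-z\|$ attain or approach its supremum over $T$ gives $G(T)\le\alpha$. Hence $G(S\cap\{a_{S,z}\le\alpha\})\le5^d\alpha$. Taking $\alpha=\varepsilon_n$ and averaging proves (7).

Let $z_i^*$ be the site nearest to $q$ in partitioning $i$, and put $O_i=\{z:\|z-q\|>\|z_i^*-q\|\}$. Condition on the indices and positions of all the $z_i^*$. The other sites remain independent, and those of partitioning $i$ have law $G(\cdot\mid O_i)$. So, for any $S\subseteq O_i$, the conditional probability that $x$ shares the cell of $q$ in partitioning $i$ is at most
$$(1-a_{S,z_i^*}(x))^{\psi-1}.\tag{8}$$

Taking $S=O_1$ in (7) and (8), the expected mass of the cell of $q$ in one partitioning is at most
$$\mathbb E[1-G(O_1)]+\frac{5^d}\psi=\frac1{\psi+1}+\frac{5^d}\psi\le\frac{2\cdot5^d}\psi.\tag{9}$$

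Now let $S=\{w_q<1-1/\psi\}$ and $I=\{i:z_i^*\notin S\}$. Then $|I|$ is binomial with $t$ trials and success probability $1-(1-1/\psi)^\psi\ge1/2$. We split the event $\Phi(x_a)=\Phi(q)$ into three parts.

*Part 1: $x_a\notin S$.* Apply Lemma 4(a) with $s=1-1/\psi$, for which $s^{\psi-2}\ge1/e$. It gives $G(B_\epsilon(q)\setminus S)\le3L\sqrt\epsilon/\psi$. By (6) and Jensen's inequality, this part has probability at most $3L/(\psi\sqrt t)$.

*Part 2: $x_a\in S$ and $|I|=k\ge1$.* For $i\in I$ we have $S\subseteq O_i$. By (8), the AM–GM inequality and (7), the conditional probability is at most
$$\int_S\prod_{i\in I}(1-a_{S,z_i^*})^{\psi-1}\,dG\le\frac{5^d}{k(\psi-1)+1}\le\frac{2\cdot5^d}{(k+1)\psi}.$$
Since $\mathbb E[1/(|I|+1)]\le2/(t+1)$, this part has probability at most $4\cdot5^d/(\psi t)$.

*Part 3: $x_a\in S$ and $I=\emptyset$.* This requires a collision in partitioning 1 and, independently, that none of $2,\dots,t$ belongs to $I$. By (9), its probability is at most $2^{1-t}\cdot2\cdot5^d/\psi\le2\cdot5^d/(\psi t)$.

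Adding the three parts proves (c). ∎

### Proof of Theorem 3

First draw $x_a,x_b,z_1,\dots,z_\psi$ i.i.d. from any distribution that gives mass zero to spheres. All pairwise distances are almost surely distinct.

The closest pair is $\{x_a,z_j\}$ with probability $1/\binom{\psi+2}2$. Given this, the other $\psi$ points are exchangeable, so the one nearest to $z_j$ is a site with probability $(\psi-1)/\psi$. In that case $x_a$ is assigned to the ball of $z_j$, while $x_b$ lies outside that ball. Summing over $j$ and over the two test points, the separation probability is at least
$$\kappa=\frac{4(\psi-1)}{(\psi+1)(\psi+2)},\qquad\text{and }\ \psi\kappa\ge\frac23.$$

Let $V_i=\sum_AG(A)^2$, where $A$ runs over the cells of the common refinement of the first $i$ partitionings. Both test points and all $\psi$ new sites fall in $A$ with probability $G(A)^{\psi+2}$. Applying the preceding bound to each $G(\cdot\mid A)$, and then Jensen's inequality, gives
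$$\mathbb E[V_{i+1}\mid\text{first }i\text{ partitionings}]\le V_i-\kappa\sum_AG(A)^{\psi+2}\le V_i-\kappa V_i^{\psi+1}.$$

By Jensen's inequality again, $v_i=\mathbb EV_i$ satisfies $v_{i+1}\le v_i(1-\kappa v_i^\psi)$. Hence $v_{i+1}^{-\psi}\ge v_i^{-\psi}+\psi\kappa$. Since $v_0=1$ and $v_t=\mathrm{col}(G)$, the upper bound follows.

For the lower bound, use the distribution from the proof of Lemma 1 with $m=1$, $p^{\psi-1}=1/(4\psi t)$ and $k\ge128\log(8\psi t)$. Let $x$ lie in shell 1. Suppose that at least two sites lie in shell 0 and that $E_2$ fails for $x$.

- A ball centered in shell 0 has radius at most 4, so it misses $x$.
- A ball centered at $z$ in shell 1 has squared radius at most $\|z\|^2+4$. It also misses $x$, because $\|x-z\|^2\ge\|z\|^2+\|x\|^2/2\ge\|z\|^2+32$.

Thus $x$ is assigned to the extra cell.

Both test points lie in shell 1 with probability $p^2$. Given this, the probability that one of the two conditions fails, for either point in any partitioning, is at most $t\psi p^{\psi-1}+2t\psi e^{-k/128}\le1/2$. So $\mathrm{col}(G)\ge p^2/2$. ∎

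### Proof of Corollary 1

By (1) and Theorem 2(a), $t_\delta\le\lceil L^2(2/\delta)^\psi\rceil$. This proves the upper bound in (a) and sufficiency in (b).

Now suppose $\psi t_\delta\le d^A$ for a constant $A$ and all large $d$. Theorem 1(a) then applies at $t=t_\delta$ for large $d$, with $k=O(\log d)$. It gives $p^2\le4\delta<1$. Hence
$$\psi^3t_\delta\ge m^2(4\delta)^{-\psi/2},\qquad\text{with }m=\Omega(d/\log d).$$
For fixed $\psi$, this is the lower bound in (a). In general the left side is at most $d^{3A}$, so $\psi=O(\log d)$. This proves necessity in (b). ∎
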